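# On the Precision of the Spectral Profile Bound for Log-Concave Langevin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimian Sichani and Smith bound the loss in the spectral profile estimate of a continuous state $L^2$ mixing time by a factor of order $\log\log\beta$, plus an additive term of order $\log\beta$. Here $\beta$ bounds the density of one move. We determine how far this factor can be lowered for the lazy, discretely observed Langevin diffusion of a log-concave distribution on $\mathbb R^d$. For $d=1$ it can be replaced by a constant. For every fixed $d\ge2$ the optimal factor has order
$$\frac{\log\log\beta}{\underbrace{\log\log\cdots\log}_{2d+1\text{ times}}\beta}\qquad(\beta\to\infty).$$
We prove the upper bound for all such chains and construct matching examples. The least dimension in which these chains can lose the whole factor $\log\log\beta$ is $(\frac12+o(1))\log^*\beta$.

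**Keywords:** Markov chains, Mixing time, Spectral profile, Log-concave distributions, Gradient flows

**MSC 2010 subject classifications:** 60J05, 60J60

## 1 Introduction

The spectral profile of Goel, Montenegro and Tetali [8] gives a geometric upper bound $\rho$ on the mixing time $\tau$ of a Markov chain. Chen et al. [6] carried it to continuous state spaces, with log-concave sampling as a main application. Following Kozma's theorem for finite chains [11], Karimian Sichani and Smith [10, Theorem 3.1] obtained a converse of the form
$$\rho\le C(\log\log\beta)\,\tau+C\log\beta ,\tag{1.1}$$
where $\beta$ is a warm-start constant for one move of the chain. On finite graphs the double logarithm is necessary, but the examples are assembled from many nearly separate pieces. Can the loss persist for a log-concave target in a fixed dimension?

We answer this for *Langevin chains*, the half-lazy chains whose move runs the Langevin diffusion for a fixed time. Theorem 3.1 shows that the factor in (1.1) can be improved in every fixed dimension. Theorem 3.2 shows that the improvement is optimal for $d\ge2$. On the line the loss is a constant. In the plane it is already of order
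$$\frac{\log\log\beta}{\log\log\log\log\log\beta},$$
and every further dimension adds two logarithms to the denominator. The constant in the lower bound does not depend on $d$, which lets us find the dimension at which the factor in (1.1) becomes sharp (Corollary 3.1). The potentials in our examples are Lipschitz on a ball, but not smooth. We do not treat Metropolized algorithms.

The iterated logarithm arises as follows. The bound $\rho$ adds up, over about $\log\log\beta$ length scales, the time needed to cross each scale along its slowest direction. The mixing time only sees the time taken by a single trajectory of the gradient flow. A trajectory can bypass slow regions by using a much faster lane, but lanes of very different speeds must be essentially non-acute to each other. So $\mathbb R^d$ has room for only $2d$ lanes. Each additional lane exponentiates the number of scales that can be crossed in a given time.

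### 1.1 Related Work

Kozma [11] showed that the double logarithm is attained by weighted graphs, and Hermon [9] showed the same for graphs of bounded degree. We borrow their principle: many scales contribute equally to $\rho$, while any one trajectory is delayed at few of them. Their shortcuts pass through complete graphs or expanders, which are not available to us. We know of no earlier result on the optimal loss for log-concave targets in a fixed dimension.

For log-concave measures, Bobkov [2] and Milman [13] showed that tail decay controls isoperimetry, and we use Bobkov's inequality to estimate $\rho$. Lee and Vempala [12] proved nearly tight bounds for the ball walk in terms of dimension and diameter. Those concern the slowest target in a class, whereas we compare $\rho$ and $\tau$ for the same target.

Our upper bound uses the self-contraction of convex gradient curves [7] and a stable form of Rankin's bound on non-acute vectors [14]. A deterministic relative of our example is the planar convex function of Bolte et al. [3] that fails the Kurdyka–Łojasiewicz inequality. Our passage from a Gaussian moment to an $L^2$ estimate follows Wang [16] and Röckner and Wang [15].

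### 1.2 Paper Guide

Section 2 fixes the setting. Section 3 states the results, and Section 4 proves them. Appendix A collects three standard estimates.

## 2 Notations and Basic Definitions

The letters $c,C$ denote positive universal constants whose values may change. Logarithms are natural, and $\|\cdot\|_p$ is the norm of $L^p(\pi)$.

A *potential* is a lower semicontinuous convex function $V:\mathbb R^d\to[0,\infty]$ with $V(0)=0$ and $0<\int e^{-V}<\infty$. Its *target* is the probability measure $\pi\propto e^{-V}dx$ on $\mathcal X=\overline{\{V<\infty\}}$. Up to translation, every log-concave probability density has this form. Put
$$R(s)=\max\{|x|:V(x)\le s\}.$$
This is finite, and $R(s)/s$ is nonincreasing by convexity.

The Langevin diffusion is the unique solution of $dX_t\in-\partial V(X_t)\,dt+\sqrt2\,dW_t$, where the subdifferential includes normal reflection at the boundary of $\mathcal X$ [5]. Its semigroup $H_t$ is $\pi$-reversible. Its Dirichlet form is the closure of $\mathcal D(f)=\int|\nabla f|^2d\pi$ on bounded Lipschitz functions. It is a limit in law of Langevin diffusions with smooth convex potentials [1, 5].

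**Definition 2.1 (Langevin chain).** A Langevin chain in dimension $d$ is a kernel $P=\frac12(I+\tilde P)$ with $\tilde P=H_h$, for a potential on $\mathbb R^d$ and a step $h>0$. It is *$\beta$-warm* if $\tilde P(x,A)\le\beta\pi(A)$ for all $x\in\mathcal X$ and all Borel sets $A$. We always take $\beta\ge3$.

These chains are exactly half-lazy in the sense of [10]. When they are $\beta$-warm, every restriction of $\tilde P$ to a set is positive semidefinite and Hilbert–Schmidt, as in [10, Assumption 3.1]. As printed, that assumption also makes the constant function an eigenfunction with eigenvalue below one. No Markov kernel satisfies this on the whole space, so we disregard that clause. Our proofs do not use (1.1).

The next two quantities are those compared in [10, Theorem 3.1].

**Definition 2.2 (Mixing time).** The time $\tau=\tau_{2,1/8}(\frac14;P)$ is the least $k$ such that
$$2^{-\lceil k/2\rceil}\le\tfrac18\quad\text{and}\quad\sup_{x\in\mathcal X}d_2\big(\delta_x\tilde PP^{\lceil k/2\rceil},\pi\big)\le\tfrac18,$$
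where $d_2(\mu,\pi)=\|d\mu/d\pi-1\|_2$.

Note that $\delta_x\tilde PP^m$ is the law of $X_{h(1+\xi)}$, where $X_0=x$ and $\xi\sim\mathrm{Bin}(m,\frac12)$ is independent of $X$.

**Definition 2.3 (Spectral profile bound).** Let $\mathcal E(f,f)=\langle f,(I-P)f\rangle_\pi$. Let $\Gamma(v)$ be the infimum of $\mathcal E(f,f)/\mathrm{Var}_\pi(f)$ over nonconstant $f\ge0$ in $L^2(\pi)$ with $\pi(f>0)\le v$. Set
$$\rho=\max\Big(7,\ 4\int_{4/\beta}^{512}\frac{dv}{v\Gamma(v)}\Big).$$

**Definition 2.4 (Iterated logarithms).** For $x\ge1$ let $L_0(x)=x$ and $L_{k+1}(x)=\max(1,\log L_k(x))$. Let $\log^*x$ be the least $k$ with $L_k(x)=1$. Set
$$\Psi_1(\beta)=1,\qquad\Psi_d(\beta)=\frac{L_2(\beta)}{L_{2d+1}(\beta)}\quad(d\ge2).$$

Induction on $k$ gives
$$L_k(ax)\le aL_k(x)\qquad(a,x\ge1),\tag{2.1}$$
so $x/L_k(x)$ is nondecreasing.

For $V(x)<\infty$, write $x(t)=\Phi_tx$ for the *gradient flow*, the solution of $\dot x\in-\partial V(x)$ started at $x$. We use three classical facts [4, Chapter III]. The function $V(x(t))$ is continuous and nonincreasing, and for $s<t$,
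$$|x(t)-x(s)|^2\le(t-s)\,V(x(s)).\tag{2.2}$$
For every $y$, every $s$ and almost every $t>s$,
$$\tfrac12\tfrac{d}{dt}|x(t)-y|^2\le V(y)-V(x(t)),\tag{2.3}$$
$$|\dot x(t)|\le|x(s)|/(t-s).\tag{2.4}$$
In particular $|x(t)|$ is nonincreasing.

Finally, let $\pi^+$ denote the Minkowski boundary measure.

**Lemma 2.1 (Bobkov [2]).** *If $\pi$ is log-concave, $\pi(A)=v$ and $r>0$, then*
$$2r\,\pi^+(A)\ge v\log\frac1v+(1-v)\log\frac1{1-v}+\log\pi(|x|\le r).$$

## 3 Precision of the Spectral Profile Bound in the Log-Concave Setting

We first reduce the upper bound to a statement about convex functions. The proofs appear in Section 4. Define
$$\mathcal I(\beta)=R(1)^2+\int_1^{\log\beta}\frac{R(s)^2}{s^2}\,ds.$$

**Lemma 3.1.** *The Langevin diffusion has spectral gap at least $(36dR(1))^{-2}$. Every $\beta$-warm Langevin chain satisfies*
$$\rho\le Cd^2\,\mathcal I(\beta)/h+C\log\beta.$$

**Lemma 3.2.** *For a Langevin chain with $\tau<\infty$, put $T=128dh\tau$. Then*
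$$|\Phi_Tx|^2\le T\quad\text{whenever }V(x)<\infty.\tag{3.1}$$

The iterated logarithm enters in the next lemma.

**Lemma 3.3.** *If a potential on $\mathbb R^d$ satisfies (3.1) for some $T>0$, then $\mathcal I(\beta)\le(2d)^{Cd}\,\Psi_d(\beta)\,T$ for all $\beta\ge3$.*

Together these give our improvement of (1.1).

**Theorem 3.1.** *There is a universal constant $C$ such that, for all $d\ge1$ and $\beta\ge3$, every $\beta$-warm Langevin chain in dimension $d$ satisfies*
$$\rho\le(2d)^{Cd}\,\Psi_d(\beta)\,\tau+C\log\beta.$$

For the converse we build a potential that is slow at a positive proportion of its scales, although every trajectory reaches the minimum quickly.

**Lemma 3.4.** *There is a universal $C_0\ge1$ with the following property. For all integers $d\ge2$ and $N\ge1$ there is a potential on $\mathbb R^d$, with $\mathcal X=\{|x|\le r_0\}$ and $d^2\le r_0\le d^2e^{C_0N}$, such that:*

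1. *$1000d^2|x|\le V(x)\le r_0^2$ on $\mathcal X$.*
2. *$\Phi_Tx=0$ for all $x\in\mathcal X$, where $T=2L_{2d-1}(N)$.*
3. *There are at least $N/2$ radii $r\in[d^2,r_0]$, any two differing by a factor of at least $2$, for which $V(re_1)\le10^{12}r^2$ and $V\ge200r^2$ on $\{|x|\ge r/4\}$.*

**Theorem 3.2.** *There are universal constants $c,\beta_0>0$ such that, for all $\beta\ge\beta_0$ and $2\le d\le\log\log\beta$, some $\beta$-warm Langevin chain in dimension $d$ satisfies*
$$\rho\ge c\,\Psi_d(\beta)\,\big(\tau+(\log\beta)^2\big).$$
*The inequality remains true if $\rho$ is computed with the least warm-start constant of this chain.*

The term $(\log\beta)^2$ shows that the loss cannot be absorbed by the additive term in (1.1). To summarize the two theorems, let $\mathcal L_d(\beta)$ be the supremum of $\rho/(\tau+\log\beta)$ over $\beta$-warm Langevin chains in dimension $d$.

**Corollary 3.1.** *As $\beta\to\infty$:*

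1. *$\mathcal L_1(\beta)=O(1)$, and $\mathcal L_d(\beta)=\Theta(\Psi_d(\beta))$ for each fixed $d\ge2$.*
2. *$\mathcal L_d(\beta)\ge c\log\log\beta$ for $d=\lceil\frac12\log^*\beta\rceil$.*
3. *For each fixed $\epsilon>0$, $\mathcal L_d(\beta)=o(\log\log\beta)$ uniformly over $d\le(\frac12-\epsilon)\log^*\beta$.*

## 4 Proofs

### Proof of Lemma 3.1

Let $\pi(A)=v=2^{-s}$ with $s\ge1$, and take $r=R(6ds)\le6dR(s)$. By (A.1),
$$\pi(|x|>r)\le2^de^{-3ds}\le v/4.$$
Also $(1-v)\log\frac1{1-v}\ge v/2\ge-\log(1-v/4)$. Lemma 2.1 therefore gives
$$\pi^+(A)\ge\frac{s}{18dR(s)}\,\pi(A).$$
The coefficient is nondecreasing in $s$. Cheeger's argument (the co-area formula and Cauchy–Schwarz) then gives
$$\mathcal D(g)\ge\Lambda_s\|g\|_2^2,\qquad\Lambda_s=\Big(\frac s{36dR(s)}\Big)^2,$$
for bounded Lipschitz $g$ with $\pi(g\ne0)\le2^{-s}$. Splitting a function at its median shows that the spectral gap is at least $\Lambda_1$. Hence
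$$\Gamma(v)\ge\tfrac14\min(1,h\Lambda_1)\quad\text{for all }v.\tag{4.1}$$

Applying the inequality for $\mathcal D$ to $(|g|-\frac14)_+$ gives
$$\mathcal D(g)\ge\Lambda_s\big(\|g\|_2-\tfrac14\big)_+^2\quad\text{if }\|g\|_1<2^{-s}/4.\tag{4.2}$$
By density, this holds on the whole domain of $\mathcal D$.

Now let $f\ge0$, $\|f\|_2=1$ and $\pi(f>0)\le2^{-7s}$. Put $g=H_hf$, so that $\|g\|_1\le2^{-7s/2}<2^{-s}/4$. If $\langle f,g\rangle_\pi\le\frac12$, then $\mathcal E(f,f)\ge\frac14$. Otherwise $\|g\|_2\ge\frac12$. The spectral theorem, the inequality $xe^{-2x}\le1-e^{-x}$ and (4.2) then give
$$2\mathcal E(f,f)\ge h\mathcal D(g)\ge h\Lambda_s/16.$$
Thus $\Gamma(2^{-7s})\ge\min(\frac14,h\Lambda_s/32)$. In the integral defining $\rho$, use this estimate for $v\le2^{-7}$ and (4.1) for larger $v$. ∎

### Proof of Lemma 3.2

Let $\sigma=h(1+\xi)$ with $\xi\sim\mathrm{Bin}(\lceil\tau/2\rceil,\frac12)$. Since $\tau\ge5$, we have $\sigma\le h\tau$. Put $a^2=32dh\tau$. By (A.2) and Markov's inequality,
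$$\mathbb P_x(|X_\sigma-\Phi_\sigma x|>a)\le\tfrac1{16}.$$
In particular $\mathbb P_0(|X_\sigma|>a)\le\frac1{16}$. From every starting point, the law of $X_\sigma$ is within total variation distance $\frac1{16}$ of $\pi$. So $\mathbb P_x(|X_\sigma|>a)\le\frac3{16}$.

It follows that $|\Phi_\sigma x|\le2a$ with positive probability. Since $T=4a^2\ge\sigma$ and the norm is nonincreasing along the flow, (3.1) holds. ∎

### Proof of Lemma 3.3

Replacing $V(x)$ by $V(\sqrt T x)$, we may assume $T=1$. Then $R(1)\le2$ by (2.2).

**Step 1: scales.** Put $M=4d^2$. For $j\ge1$ let
$$m_j=\min_{|x|=M^j}V(x),\qquad w_j=M^{2j}/m_j.$$
The sequence $m_j$ is nondecreasing by convexity. Let $J$ be the largest $j$ with $m_j\le\log\beta$, or $J=0$ if there is none. Since $R(s)^2\le M^2+\sum_{j\ge1}M^{2j+2}\mathbf 1\{m_j\le s\}$,
$$\mathcal I(\beta)\le4+M^2+M^2\sum_{j=1}^Jw_j.\tag{4.3}$$
We may assume $J\ge1$.

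For $1\le b\le J$, start the flow at a point attaining $m_b$. For $0\le j\le b$, let $x_{b,j}$ be its first point of norm $M^j$, and put $V_{b,j}=V(x_{b,j})$. Then $V_{b,j}$ is nondecreasing in $j$, and $m_j\le V_{b,j}\le m_b$ for $j\ge1$.

By (2.2), the passage from $x_{b,j}$ to $x_{b,j-1}$ takes time at least $M^{2j}/(4V_{b,j})$. These passages are all completed by time $1$, so
$$\sum_{j=1}^b\frac{M^{2j}}{V_{b,j}}\le4.\tag{4.4}$$
In particular $w_b\le4$. Hence $M^{2J}\le4\log\beta$, which gives $J\le L_2(\beta)$.

If $d=1$, the trajectory from the outermost chosen point on each half-line visits all the other chosen points on that half-line. So (4.4) gives $\sum_{j\le J}w_j\le8$, and we are done. Assume from now on that $d\ge2$.

**Step 2: nested shortcuts.** Say that every nonempty integer interval in $[1,J]$ has *depth* $0$. Say that $[a',b']$ has depth $k+1$ if it is contained in an interval $[a,b]$ of depth $k$ with
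$$V_{b,a'}\ge m_{b'}.$$
An interval may have several depths. We claim that
$$[a,b]\text{ has depth }2d\quad\Longrightarrow\quad b-a\le2d.\tag{4.5}$$

Suppose not, and let $[a_0,b_0]\supset\dots\supset[a_{2d},b_{2d}]=[a,b]$ witness the depth. Put $y_k=x_{b_k,a+k+1}$ for $0\le k\le2d$. If $k<l$, then
$$V(y_l)\le m_{b_l}\le m_{b_{k+1}}\le V_{b_k,a_{k+1}}\le V_{b_k,a}.$$
By (2.3), the distance to $y_l$ does not increase as the flow moves from $y_k$ to $x_{b_k,a}$. Thus $|y_k-y_l|\ge|y_l|-M^a$. Squaring gives
$$g_{kl}:=\frac{\langle y_k,y_l\rangle}{|y_k||y_l|}\le\frac{|y_k|}{2|y_l|}+\frac{M^a}{|y_k|}\le\frac3{2M}=:\epsilon.$$

The Gram matrix $(g_{kl})$ has size $q=2d+1$, trace $q$ and rank at most $d$. Therefore $\sum g_{kl}^2\ge q^2/d$ and $\sum g_{kl}\ge0$. Its off-diagonal entries lie in $[-1,\epsilon]$, so
$$\frac{q^2}d-\epsilon q^2\le\sum_{k,l}(g_{kl}+1)(g_{kl}-\epsilon)\le2q(1-\epsilon).$$
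This says $1/d\le(2d-1)\epsilon$, which is false for $\epsilon=3/(8d^2)$. This proves (4.5).

**Step 3: recursion.** Let $\Sigma_k(n)$ be the largest sum of the $w_j$ over an interval of depth $k$ with at most $n$ elements.

Let $[a,b]$ have depth $2d-1$, and let $a\le j\le b-2d-1$. By (4.5), the interval $[j,j+2d+1]$ does not have depth $2d$. Hence $m_{j+2d+1}>V_{b,j}$. Summing and using (4.4),
$$\Sigma_{2d-1}(n)\le4(2d+1)+4M^{4d+2}\le8M^{4d+2}.\tag{4.6}$$

Next let $[a,b]$ have depth $k$ and at most $n$ elements, and let $1\le\ell\le n$. Cut it into at most $2n/\ell$ intervals of at most $\ell$ elements each. Consider a piece with left endpoint $j$. Its indices $i$ with $m_i\le V_{b,j}$ form an interval of depth $k+1$. Its other indices satisfy $w_i\le M^{2i}/V_{b,j}$, so they contribute at most $M^{2\ell}M^{2j}/V_{b,j}$. By (4.4),
$$\Sigma_k(n)\le\frac{2n}\ell\,\Sigma_{k+1}(\ell)+4M^{2\ell}.\tag{4.7}$$

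Take $\ell=\lceil L_1(n)/(4\log M)\rceil$. For every $p\ge0$, inequality (2.1) gives $L_{p+1}(n)\le4(\log M)L_p(\ell)$. Also
$$M^{2\ell}\le2M^2\sqrt n\le2M^2n/L_{p+1}(n).$$
Induction using (4.6) and (4.7) now yields
$$\Sigma_{2d-1-p}(n)\le c_p\,\frac n{L_p(n)}\qquad(0\le p\le2d-1),$$
with $c_0=8M^{4d+2}$ and $c_{p+1}=8c_p\log M+8M^2$. In particular $c_{2d-1}\le(2d)^{Cd}$. Since $J\le L_2(\beta)$,
$$\sum_{j=1}^Jw_j\le c_{2d-1}\frac J{L_{2d-1}(J)}\le(2d)^{Cd}\,\Psi_d(\beta).$$
Substituting in (4.3) finishes the proof. ∎

### Proof of Theorem 3.1

We may assume $\tau<\infty$. Lemmas 3.2 and 3.3 give $\mathcal I(\beta)\le128d\,(2d)^{Cd}\Psi_d(\beta)\,h\tau$. Insert this in Lemma 3.1 and enlarge $C$. ∎

### Proof of Lemma 3.4

Steps 1–4 build and analyze a potential from an arbitrary sequence of *funnels*. A funnel collects trajectories from several coordinate directions and places them exactly on one half-axis. Steps 5 and 6 choose the sequence.

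**Step 1: the potential.** Call the vectors $\pm e_1,\dots,\pm e_d$ *lanes*. A funnel is a triple $(u,S,K)$, where $S$ is a set of lanes and
$$u\in S,\qquad-u\notin S,\qquad K\ge1000|S|.$$
We call $u$ its *exit*. Given funnels $(u_i,S_i,K_i)$ for $1\le i\le n$, put
$$k_i=|S_i|,\qquad r_n=d^2,\qquad r_{i-1}=K_i^5r_i,\qquad K_0=1.$$
Using Minkowski sums of segments, define
$$E_i=r_i\Big([0,3k_iu_i]+\sum_{u\in S_i\setminus\{u_i\}}[0,u]\Big),\qquad Q_i=\sum_{j>i}E_j.$$
Then $Q_0\supset\dots\supset Q_n=\{0\}$ are axis-parallel boxes. Points of $E_j$ have norm at most $(4k_j-1)r_j\le10^{-12}r_{j-1}$. So points of $Q_i$ have norm at most $r_i/1000$.

For a lane $u$, let $b_i(u)=\max_{x\in Q_i}\langle x,u\rangle$. The difference $b_{i-1}(u)-b_i(u)$ is $3k_ir_i$ for $u=u_i$, is $r_i$ for the other lanes of $S_i$, and is zero otherwise. Say that $x$ *protrudes from $Q_i$ in lane $u$* if $\langle x,u\rangle>b_i(u)$.

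Write $y_i=\langle x,u_i\rangle$ and $z_i=|x-y_iu_i|$. The *functions of index $i$* are
$$\begin{aligned}
A_i(x)&=K_i^3r_i\,(2z_i-y_i-r_i/100),\\
B_i(x)&=K_i^2r_i\,(z_i+|y_i|-r_i/100),\\
D_i(x)&=K_ir_i\operatorname{dist}(x,Q_i).
\end{aligned}$$
For $i=0$ we use only $D_0$. Informally, $A_i$ tilts a trajectory towards the exit, $B_i$ squeezes it onto the exit axis, and $D_i$ carries it to the next box.

Let $V$ be the maximum of all these convex functions. Then
$$1000d^2|x|\le D_n(x)\le V(x)\le r_0|x|.\tag{4.8}$$
The flow of $V$ preserves the ball $\{|x|\le r_0\}$. Setting $V=\infty$ outside this ball therefore does not change the trajectories in it, and gives a potential with property 1. We analyze the finite function $V$.

**Step 2: active functions.** A function is *active* at $x$ if it equals $V(x)$ there. Define decreasing levels by $s_i=K_i^4r_i^2$ for $1\le i\le n$ and $s_{n+1}=r_n^2$. The following hold for $1\le i\le n$, and (S4) also holds for $i=0$.

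- **(S1)** If $V(x)\le s_i$, then $\operatorname{dist}(x,Q_{i-1})\le r_i/1000$. Moreover $|x|\le4k_ir_i$, $z_i\le k_ir_i$ and $y_i\ge-r_i/500$.
- **(S2)** If $V(x)\le s_{i+1}$, then $|x|\le r_i/1000$, and $A_j(x),B_j(x)<0$ for all $j\le i$.
- **(S3)** If a function of index $i$ is active at $x\ne0$, then $V(x)<s_i$ and $x$ protrudes from $Q_i$ in a lane of $S_i$.
- **(S4)** $V<s_{i+1}$ on $Q_i$.

The distance bound in (S1) follows from $D_{i-1}\le V$. It places $x$ within $r_i/500$ of $E_i$, which gives the other bounds. Statement (S2) follows from (S1) at index $i+1$, or from (4.8) if $i=n$.

For (S3), activity implies
$$K_i^5r_i(|x|-4k_ir_i)\le D_{i-1}(x)\le V(x)\le3K_i^3r_i|x|.$$
Thus $|x|\le5k_ir_i$ and $V(x)\le15k_iK_i^3r_i^2<s_i$. Suppose $x$ protrudes from $Q_i$ in no lane of $S_i$. Then $\operatorname{dist}(x,Q_i)=\operatorname{dist}(x,Q_{i-1})$, so $D_i(x)\le K_i^{-4}D_{i-1}(x)<V(x)$. Also (S1) gives $|x|\le r_i/500$, so $A_i(x),B_i(x)<0$. This contradicts activity.

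Finally, at a nonzero point of $Q_i$ the function $D_0$ vanishes, and (S3) excludes the indices $1,\dots,i$. Some larger index is therefore active, and (S3) gives (S4).

**Step 3: monotonicity along a trajectory.** Fix a trajectory with $|x(0)|\le r_0$. It reaches $0$ in finite time by (2.3) and (4.8). Let $t_i$ be the first time at which $V(x(t))\le s_i$. By (S2) and (S3), only $A_i,B_i,D_0,\dots,D_i$ can be active during $[t_i,t_{i+1})$.

For almost every $t$, the velocity is a convex combination of negative subgradients of active functions. It therefore suffices to check differential inequalities for each active function separately. If $D_j$ is active at $x\ne0$, it is differentiable there, and for every lane $u$,
$$\langle\nabla D_j(x),u\rangle=\frac{(K_jr_j)^2}{V(x)}\Big[\big(\langle x,u\rangle-b_j(u)\big)_+-\big(\langle x,-u\rangle-b_j(-u)\big)_+\Big].\tag{4.9}$$
We record three consequences.

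- **(M1)** Where $\langle x,u\rangle>0$, the only functions that can increase $\langle x,u\rangle$ are the $A_j$ with $u_j=u$. In particular, $z_i$ is nonincreasing on $[t_i,t_{i+1}]$.
- **(M2)** After time $t_{i+1}$, the quantity $(\langle x,u\rangle-b_i(u))_+$ is nonincreasing for every lane $u$.
- **(M3)** Let $t\le t'\le t_{n+1}$, and suppose only $D_0,\dots,D_i$ are active during $(t,t')$. If $x(t)$ protrudes from $Q_i$ in lane $u$, then so does $x(t')$.

Statement (M1) follows from (4.9) and the formulas for $A_j$ and $B_j$. For (M2), suppose $A_j$ is active after $t_{i+1}$. Then $j>i$ by (S2). Since $A_j\ge0$, statements (S3) and (S1) give
$$y_j<2z_j\le2k_jr_j<b_i(u_j).$$
So (M1) implies (M2). For (M3), we have $V\ge s_{n+1}$ during $(t,t')$. Hence (4.9) gives $\langle\dot x,u\rangle\ge-\lambda(\langle x,u\rangle-b_i(u))_+$ for some finite $\lambda$, and Gronwall's inequality applies.

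**Step 4: use and capture.** Funnel $i$ is *used* if $x(t_{i+1})$ protrudes from $Q_i$ in a lane of $S_i$. It *captures* if, in addition, $x(t_{i+1})$ is a positive multiple of $u_i$.

*Claim A. If a function of index $i\ge1$ is active at some $x(t)\ne0$, then funnel $i$ is used.*

If $t\ge t_{i+1}$, apply (S3) and (M2). Otherwise $t\in[t_i,t_{i+1})$ by (S3). Take the last time in $[t,t_{i+1}]$ at which a function of index $i$ is active. Apply (S3) at that time and (M3) afterwards.

*Claim B. The trajectory reaches $0$ by time $1+\sum_{i\text{ used}}4k_i/K_i$.*

At a time $t$ with $x=x(t)\ne0$, let $i$ be the largest active index. Let $p$ be the point of $Q_i$ nearest to $x$. Every function of index at most $i$ is nonpositive at $p$, so $x\ne p$. By convexity, for almost every such $t$,
$$\langle-\dot x,x-p\rangle\ge V(x)\ge K_ir_i|x-p|.$$
Thus $|\dot x|\ge K_ir_i$. If $i=0$, then (2.4) gives $t\le1$. If $i\ge1$, then funnel $i$ is used and $t\ge t_i$. Now (2.4) and (S1) give $t\le t_i+4k_i/K_i$. Adding the lengths of these time intervals proves the claim.

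*Claim C. If $x(t_i)$ protrudes from $Q_{i-1}$ in a lane $u\in S_i$, then funnel $i$ captures.*

Drop the index $i$ from $y,z,r,k,K$. Since $|x(t_i)|>r$, (S2) gives $t_i<t_{i+1}$. On $[t_i,t_{i+1}]$ we have $V\ge s_{i+1}$ and the bounds of (S1). In particular,
$$B_i\le8kK^2r^2<K^3r^2/100,\qquad D_i\le4kKr^2<K^2r^2/25.\tag{4.10}$$
Let $t'$ be the first time in this interval at which $2z-y\le r/50$. It exists by (S2). We first show that
$$y-z\ge r/10\quad\text{at time }t'.\tag{4.11}$$

If $u=u_i$, then $y(t_i)>3kr$. So $t'=t_i$, and (4.11) holds.

Otherwise $u\perp u_i$. During $[t_i,t')$ we have $A_i>K^3r^2/100$, so $B_i$ and $D_i$ are inactive by (4.10). Also $y<2kr<b_{i-1}(u_i)$, so $D_0,\dots,D_{i-1}$ cannot decrease $y$. They cannot decrease $\langle x,u\rangle$ when it is below $r$, either. A negative subgradient of $A_i$ has the form $K^3r(u_i-2\omega)$, with $\omega\perp u_i$ and $|\omega|\le1$. It follows that
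$$\min(\langle x,u\rangle,r)+2y$$
is nondecreasing on $[t_i,t']$. Its initial value is at least $r-r/250$, and $z\ge\langle x,u\rangle$. Hence at time $t'$,
$$5(y-z)=(z+2y)-3(2z-y)\ge r-\frac r{250}-\frac{3r}{50},$$
which proves (4.11).

Next consider the region where $z>0$ and $r/20<y-z<r/10$. There $B_i\ge K^2r^2/25$, so $D_i$ is inactive. Also $0<y<b_{i-1}(u_i)$, so $D_0,\dots,D_{i-1}$ leave $y$ fixed and do not increase $z$. The function $A_i$ increases $y-z$, and $B_i$ preserves it. Thus the inequality $y-z\ge r/10$ persists after $t'$ until $z$ vanishes.

Since $|x(t_{i+1})|\le r/1000$, there is a time before $t_{i+1}$ at which $z=0$ and $y\ge r/10$. From then until $t_{i+1}$, the trajectory stays on the line $\mathbb Ru_i$ by (M1) and avoids $Q_i$ by (S4). Hence $y(t_{i+1})>b_i(u_i)$, proving Claim C.

*Claim D. Suppose $x(t_{i+1})$ protrudes from $Q_i$ in lane $u$. Let $j>i$, and suppose no funnel strictly between $i$ and $j$ is used.*

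- *(i) If $u\in S_j$, then funnel $j$ captures.*
- *(ii) If funnel $i$ captures and $u_i\notin S_j$, then funnel $j$ is not used.*

By Claim A, (S2) and (S3), only $D_0,\dots,D_i$ are active during $(t_{i+1},t_j)$. By (M3), $x(t_j)$ protrudes in lane $u$ from $Q_i$, and hence from $Q_{j-1}$. Claim C gives (i).

For (ii), statement (M1) keeps the trajectory on the ray $\mathbb R_+u_i$ until time $t_{j+1}$, or until a function of index $j$ first becomes active if that is earlier. No point of this ray protrudes in a lane of $S_j$, so (S3) excludes the second possibility. Thus $x(t_{j+1})$ lies on the ray, and funnel $j$ is not used.

**Step 5: the sequence of funnels.** Write $e_{d+m}=-e_m$ for $1\le m\le d$, and put $U_m=\{e_1,\dots,e_m\}$ for $m\le2d$. Since $d\ge2$, consecutive lanes $e_{m-1}$ and $e_m$ are orthogonal. Define
$$\theta_2=L_{2d-1}(N),\qquad\theta_{m+1}=e^{\theta_m},$$
$$N_1=1,\quad\kappa_1=1000,\qquad N_m=\lceil2^m\theta_m\rceil,\quad\kappa_m=1000\cdot2^mN_{m+1}\quad(m\ge2).$$
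Note that $N_{2d+1}\ge\theta_{2d+1}\ge N$.

For $m\le d$, a *gate of type $m$* is the single funnel $(e_m,U_m,\kappa_m)$. For $d<m\le2d$, it is the sequence of three funnels
$$(-e_m,U_{m-1},\kappa_m),\qquad(e_{m-1},\{-e_m,e_{m-1}\},\kappa_m),\qquad(e_m,\{e_{m-1},e_m\},\kappa_m).$$
In both cases:

- All lanes of the gate lie in $U_m$.
- The lane set of its first funnel contains $U_{m-1}$.
- The exit of its last funnel is $e_m$. Each earlier exit belongs to the lane set of the next funnel.

Concatenate $N$ gates, giving the $\nu$-th gate the largest type $m\le2d$ such that $N_m$ divides $\nu$. There are at most $N/N_m$ gates of type $m$. For $m\ge2$ we have $\log\kappa_m\le Cm\theta_m$. Hence
$$\log\frac{r_0}{d^2}=5\sum_{i=1}^n\log K_i\le15N\sum_{m=1}^{2d}\frac{\log\kappa_m}{N_m}\le C_0N.$$

Since $\sum_{m\ge2}1/N_m\le\frac12$, at least $N/2$ gates have type $1$. Let $i$ be the funnel of such a gate. Then $r_ie_1\in Q_{i-1}$, so $V(r_ie_1)<s_i=10^{12}r_i^2$ by (S4). For $|x|\ge r_i/4$ we have $V(x)\ge D_i(x)\ge249r_i^2$. This proves property 3.

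**Step 6: counting the used funnels.** Give each funnel the type of its gate. An *$m$-block* is a maximal run of consecutive gates of type at most $m$. It contains at most $N_{m+1}$ gates. We show that the used funnels of type $m$ lie in at most two $m$-blocks.

First consider the used funnels before the first capture, or all used funnels if there is no capture. Let $i<i'$ be consecutive ones, and let $i$ have type $m$. Then $x(t_{i+1})$ protrudes from $Q_i$ in a lane of $U_m$. If a gate of type greater than $m$ began in $(i,i']$, its first funnel would capture by Claim D(i). So $i'$ lies in the same $m$-block as $i$. Its type $m'$ is at most $m$, and its $m'$-block lies inside that $m$-block. By induction, all later used funnels before the first capture lie in this one $m$-block.

Now suppose funnel $i$ captures. By Claim D, the next used funnel, if any, is the first $j>i$ with $u_i\in S_j$, and it captures too. So a trajectory captured in a gate of type $m$ passes through the rest of that gate and leaves along $e_m$. It is next captured in the next gate of type at least $m$. From the first capture on, the used funnels of type $m$ therefore lie in a single $m$-block.

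A gate of type $m$ has at most three funnels, each with $k_i\le m$. Since $N_2\le5\theta_2$, Claim B bounds the time to reach $0$ by
$$1+\frac{8N_2}{1000}+\sum_{m\ge2}\frac{24m\,N_{m+1}}{\kappa_m}\le1+0.04\,\theta_2+0.036\le2\theta_2.$$
This proves property 2 and completes the proof of the lemma. ∎

### Proof of Theorem 3.2

Take the potential of Lemma 3.4, with
$$N=\Big\lfloor\frac{\log\log\beta}{8C_0}\Big\rfloor,\qquad h=(\log\beta)^{-2},\qquad T=2L_{2d-1}(N).$$
If $\beta_0$ is large enough, then $N\ge c\log\log\beta$ and $r_0\le(\log\beta)^{1/4}$. Also $2\le T\le2L_{2d+1}(\beta)$. By (A.1) and property 1, the unit ball has $\pi$-measure at least $\frac12$.

**The warm start.** For $x\in\mathcal X$, let $E=x+\frac{\sqrt h}{2r_0}(\mathcal X-x)$. This subset of $\mathcal X$ lies within distance $\sqrt h$ of $x$. Since $0\le V\le r_0^2$ on $\mathcal X$,
$$\pi(E)\ge e^{-r_0^2}\big(\sqrt h/(2r_0)\big)^d.$$
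By (A.3),
$$\sup_x|H_{h/2}f(x)|^2\le e^{1+r_0^2}(2r_0\log\beta)^d\,\|f\|_2^2\le\beta\|f\|_2^2.$$
By duality, $\|H_{h/2}f\|_2\le\sqrt\beta\|f\|_1$. Composing the two bounds shows that the chain is $\beta$-warm.

**The mixing time.** Applying (A.3) with the unit ball gives
$$|H_{4T}f(x)|\le2e^{|x|^2/(8T)}\|f\|_2.$$
Since $\Phi_Tx=0$, estimate (A.2) then gives $|H_{5T}f(x)|\le2^{1+d/2}\|f\|_2$ for all $x\in\mathcal X$.

We have $R(1)\le1/(1000d^2)$, so by Lemma 3.1 the spectral gap of the diffusion is at least $700d^2$. Hence
$$d_2(\delta_xH_t,\pi)\le2^{1+d/2}e^{-700d^2}\le\tfrac1{16}\qquad(t\ge6T).$$
For every $t\ge h$, the same distance is at most $\sqrt\beta$.

Put $m=\lceil24T/h\rceil$. By Hoeffding's inequality, a $\mathrm{Bin}(m,\frac12)$ variable is below $m/4$ with probability at most $e^{-m/8}$. Convexity of the norm gives
$$d_2(\delta_x\tilde PP^m,\pi)\le\tfrac1{16}+\sqrt\beta\,e^{-m/8}\le\tfrac18.$$
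Thus $\tau\le2m$, and
$$\tau+(\log\beta)^2\le C\,L_{2d+1}(\beta)/h.\tag{4.12}$$

**The spectral profile.** Fix a radius $r$ from property 3, and put $G(a)=\pi(|x|>a)$. By (A.1),
$$G(r/4)\le2^de^{-100r^2}\le e^{-3r^2}.$$
The map $x\mapsto(3re_1+x)/4$ sends the unit ball into $\{|x|>r/2\}$. By convexity it increases $V$ by at most $V(re_1)$. Therefore
$$G(r/2)\ge\tfrac12\,4^{-d}e^{-10^{12}r^2}\ge e^{-q}$$
for a positive integer $q\le Cr^2$.

Cut $[r/4,r/2]$ into $q$ intervals of length $\eta=r/(4q)$. One of them, say $[a,a+\eta]$, satisfies $G(a)\le e\,G(a+\eta)$. Let $f(x)=\min(1,(|x|-a)_+/\eta)$. Then
$$\mathcal E(f,f)\le\frac h2\mathcal D(f)\le\frac{h\,G(a)}{2\eta^2}\le Chr^2\|f\|_2^2.\tag{4.13}$$
Also $\pi(f>0)\le e^{-3r^2}$, so $\mathrm{Var}_\pi(f)\ge\frac12\|f\|_2^2$. Hence $\Gamma(v)\le Chr^2$ for $v\ge e^{-3r^2}$, and
$$\int_{e^{-2r^2}}^{e^{-r^2}}\frac{dv}{v\Gamma(v)}\ge\frac ch.\tag{4.14}$$

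Let $\beta'$ be any warm-start constant of the chain. Since $hr^2\le(\log\beta)^{-3/2}$, estimate (4.13) gives
$$\tfrac12\|f\|_2^2\le\langle f,H_hf\rangle_\pi\le\beta'\|f\|_1^2\le\beta'e^{-3r^2}\|f\|_2^2.$$
So $4/\beta'\le8e^{-3r^2}\le e^{-2r^2}$. The interval in (4.14) thus lies in the range of integration defining $\rho$, whichever warm-start constant is used.

These intervals are disjoint, and there are at least $N/2$ of them. Therefore $\rho\ge c(\log\log\beta)/h$. Combining this with (4.12) proves the theorem. ∎

### Proof of Corollary 3.1

Part 1 follows from the two theorems and $\Psi_d\ge1$. In part 2 we have $L_{2d+1}(\beta)=1$, and $2\le d\le\log\log\beta$ for large $\beta$, so Theorem 3.2 applies.

For part 3, the case $d=1$ is covered by part 1. Put $k=\log^*\beta$, and let $2\le d\le(\frac12-\epsilon)k$. Theorem 3.1 gives
$$\frac{\mathcal L_d(\beta)}{\log\log\beta}\le\frac{k^{Ck}}{L_{2d+1}(\beta)}.$$
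Since $\log^*L_{2d+1}(\beta)\ge2\epsilon k-1$, the denominator is at least a tower of exponentials of height $\lfloor2\epsilon k\rfloor-2$. The ratio therefore tends to zero. ∎

## A Appendix

**Proposition A.1.** *Let $V$ be a potential on $\mathbb R^d$, let $V(x)<\infty$, and let $s,t>0$. Then*
$$\pi(V\ge s)\le2^de^{-s/2},\tag{A.1}$$
$$\mathbb E_x|X_t-\Phi_tx|^2\le2dt,\qquad\mathbb E_x\exp\Big(\frac{|X_t-\Phi_tx|^2}{8t}\Big)\le2^{d/2}.\tag{A.2}$$
*If $E\subset\mathcal X$ has positive measure and lies within distance $a$ of $x$, then*
$$|H_tf(x)|^2\le e^{a^2/(2t)}\,\|f\|_2^2/\pi(E).\tag{A.3}$$

*Proof.* Convexity gives $V(y/2)\le V(y)/2$, so $\int e^{-V/2}\le2^d\int e^{-V}$. Markov's inequality for $e^{V/2}$ gives (A.1).

Put $Y_\sigma=X_\sigma-\Phi_\sigma x$. By monotonicity of $\partial V$, we have $dY=\sqrt2\,dW+dF$, where $F$ is continuous, has finite variation and satisfies $\langle Y,dF\rangle\le0$ [5]. Suppose $\phi(\sigma,y)\ge0$ is smooth, radially increasing in $y$, and solves $(\partial_\sigma+\Delta)\phi=0$. Itô's formula then shows that $\phi(\sigma,Y_\sigma)$ is a supermartingale. On $0\le\sigma\le t$, the choices
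$$\phi=|y|^2+2d(t-\sigma)\qquad\text{and}\qquad\phi=\Big(1+\frac\sigma t\Big)^{-d/2}\exp\Big(\frac{|y|^2}{4(t+\sigma)}\Big)$$
give (A.2).

Wang's Harnack inequality [16] for smooth convex potentials states that
$$(H_tf(x))^2\le e^{|x-y|^2/(2t)}H_t(f^2)(y).$$
It passes to general potentials by the approximation recalled in Section 2. Integrating over $y\in E$ with respect to $\pi$ and using stationarity gives (A.3). ∎

## References

[1] L. Ambrosio, G. Savaré and L. Zambotti. Existence and stability for Fokker–Planck equations with log-concave reference measure. *Probability Theory and Related Fields*, 145:517–564, 2009.

[2] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27(4):1903–1921, 1999.

[3] J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362:3319–3363, 2010.

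[4] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] E. Cépa. Problème de Skorohod multivoque. *Annals of Probability*, 26(2):500–532, 1998.

[6] Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients. *Journal of Machine Learning Research*, 21(92):1–71, 2020.

[7] A. Daniilidis, O. Ley and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94:183–199, 2010.

[8] S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 11:1–26, 2006.

[9] J. Hermon. On sensitivity of uniform mixing times. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54(1):234–248, 2018.

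[10] E. Karimian Sichani and A. Smith. On the precision of the spectral profile bound for the mixing time of continuous state Markov chains. arXiv:2407.00749, 2024.

[11] G. Kozma. On the precision of the spectral profile. *ALEA*, 3:321–329, 2007.

[12] Y. T. Lee and S. S. Vempala. Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. arXiv:1712.01791, 2017.

[13] E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Mathematical Journal*, 154:207–239, 2010.

[14] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

[15] M. Röckner and F.-Y. Wang. Supercontractivity and ultracontractivity for (non-symmetric) diffusion semigroups on manifolds. *Forum Mathematicum*, 15:893–921, 2003.

[16] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109:417–424, 1997.
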